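\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Aliasing Formula for Samples of\\ Spin Random Fields on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Durastanti's formula for the aliases of the harmonic coefficients of a spin random field on the sphere, in corrected form. The proof multiplies two copies of the finite sum that defines the Wigner $d$-functions, and needs no Jacobi polynomials. It applies to every integer spin $s\ge0$ and every coefficient, provided that the harmonic expansion converges at the sampling points and that the grid combines equispaced longitudes with a symmetric colatitude rule. The Gauss--Legendre and equiangular schemes are covered together. The corrections are necessary: the original statement omits the coefficient being estimated and some of its aliases, and we give explicit counterexamples.
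\end{abstract}

\section{Introduction}

\subsection{Motivations}
Spin random fields model data such as the polarization of the Cosmic Microwave Background and the shear produced by weak lensing (see \cite{np66} and \cite[Chapter 12]{mp11}). A field of spin $s$ is described by its coefficients $a_{\ell,m;s}$ in the basis of spin spherical harmonics. When the field is known only on a grid, each coefficient is estimated by a quadrature sum $\tilde a_{\ell,m;s}$. This sum is a linear combination of the true coefficients. The unwanted coefficients that enter it are the \emph{aliases} of $a_{\ell,m;s}$.

For scalar fields, the aliases were located by Li and North \cite{ln97}, and in higher dimension by Durastanti and Patschkowski \cite{dp19}. A recent account of the two-dimensional scalar case is \cite[Section 2.4]{dm26}. Three mechanisms are at work: a sum of roots of unity in longitude, exactness of the colatitude rule on polynomials, and symmetry about the equator.

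The spin case is the main theorem of Durastanti \cite[Theorem 2]{d24}, which contains the only proof known to us. That proof writes the Wigner $d$-functions through Jacobi polynomials with parameters $(-m-s,m-s)$ and replaces the quadrature sum by an integral. It then evaluates the integral by Jacobi orthogonality and quotes a reflection identity. For $s\geq1$ at least one of the two parameters is at most $-1$, so the orthogonality relation applies only after a further reduction that depends on the signs of $m\pm s$.

Replacing the sum by an integral also requires a product of two $d$-functions to be a polynomial in the cosine of the colatitude. This fact is known from sampling theorems for band-limited functions. McEwen and Wiaux \cite{mw11} obtain it from the Jacobi representation. Khalid et al.\ \cite{k15} use the Fourier expansion of the $d$-functions \cite{risbo} together with their symmetry relations. See also \cite{kr08} for equiangular sampling on the rotation group.

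\subsection{Aim of the paper}
Our purpose is to prove the spin formula without this special-function theory. We keep the three mechanisms of \cite{ln97}, and read the two facts that they need directly from Wigner's classical sum for the $d$-functions. Multiplying two such sums gives the polynomial property, and reversing the order of summation gives the parity. Apart from this definition, the only property of the harmonics used is their orthonormality. There is no norm to compute, no symmetry relation to quote, and no distinction according to the signs of $m\pm s$. The argument takes half a page and uses no result of \cite{d24}. Neither Wigner's sum nor the two facts are new; the contribution is the shorter route to the theorem.

The theorem cannot be proved exactly as printed in \cite{d24}, because in that form it is false. Its right-hand side lacks $a_{\ell,m;s}$ itself and contains two indexing errors. Moreover, its boundary between primary and secondary aliases does not move with $\ell$, as it must, and as it does in the scalar case \cite{dm26}. We prove the corrected statement for all spins, coefficients and grid sizes, assuming that the expansion converges at the sampling points. We also show that the corrected boundary is sharp for both sampling schemes. Remarks \ref{rem:schemes} and \ref{rem:printed} describe how our setting and statement differ from those of \cite{d24}.

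\subsection{Plan of the paper}
Section \ref{sec:back} fixes the notation for spin harmonics and spin fields. Section \ref{sec:samp} describes the grids. Section \ref{sec:alias} states the results, and Section \ref{sec:example} works out the counterexamples. All proofs are in Section \ref{sec:proof}, beginning with that of the main theorem.

\section{Background}\label{sec:back}

\subsection{Spin spherical harmonics}
Fix an integer $s\geq 0$. A point $x\in\mathbb S^2$ has colatitude $\vartheta\in[0,\pi]$ and longitude $\varphi\in[0,2\pi)$. We write
\[
t=\cos\vartheta,\qquad \xi=\cos\frac\vartheta2,\qquad \eta=\sin\frac\vartheta2,
\qquad\text{so that}\qquad \xi^2=\frac{1+t}2,\quad \eta^2=\frac{1-t}2 .
\]
For integers $\ell\geq s$ and $|m|\leq\ell$, the Wigner $d$-function is defined by
\begin{equation}\label{eq:wigner}
d^{\ell}_{m,-s}(\vartheta)=h_{\ell,m}\sum_{b}(-1)^b\binom{\ell+s}{b}\binom{\ell-s}{b-m-s}\,
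\xi^{\,2\ell+m+s-2b}\,\eta^{\,2b-m-s},
\end{equation}
where
\[
h_{\ell,m}=\left[\frac{(\ell+m)!\,(\ell-m)!}{(\ell+s)!\,(\ell-s)!}\right]^{1/2};
\]
see \cite[Chapter 15]{wigner} or \cite[Section 4.3]{vmk}. The sum is the coefficient of $z^{\ell+m}$ in $(\xi z+\eta)^{\ell-s}(\xi-\eta z)^{\ell+s}$. It runs over $\max(0,m+s)\le b\le \ell+\min(m,s)$, so the exponents of $\xi$ and $\eta$ are at least $|m-s|$ and $|m+s|$, respectively. Some authors include a sign depending on $m$ and $s$, which plays no role here.

The spin spherical harmonics are
\begin{equation}\label{eq:Y}
Y_{\ell,m;s}(\vartheta,\varphi)=(-1)^s\sqrt{\frac{2\ell+1}{4\pi}}\;e^{im\varphi}\,d^{\ell}_{m,-s}(\vartheta).
\end{equation}
They are orthonormal for the measure $\sin\vartheta\,\diff\vartheta\,\diff\varphi$ \cite[Chapter 12]{mp11}. For two harmonics with the same $m$, this says that
\begin{equation}\label{eq:orth}
\kappa_{\ell,u}\int_0^\pi d^{\ell}_{m,-s}(\vartheta)\,d^{u}_{m,-s}(\vartheta)\sin\vartheta\,\diff\vartheta=\delta_\ell^u,
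\qquad \kappa_{\ell,u}=\frac{\sqrt{(2\ell+1)(2u+1)}}{2}.
\end{equation}

\subsection{Spin spherical random fields}
We consider a spin $s$ random field with harmonic expansion
\begin{equation}\label{eq:field}
T_s(x)=\sum_{u\geq s}\sum_{v=-u}^{u}a_{u,v;s}\,Y_{u,v;s}(x).
\end{equation}
To sample this series we need the following assumption, which is implicit in the definition of the aliasing function in \cite{d24}.

\begin{condition}\label{cond:conv}
At each sampling point, the series \eqref{eq:field}, summed by increasing $u$, converges to $T_s$ in mean square (or almost surely).
\end{condition}

All series below are summed by increasing multipole and converge in the same sense. The condition holds for band-limited fields. It also holds for an isotropic field defined by \eqref{eq:field} with centred, uncorrelated coefficients of variance $C_{u;s}$, provided that $\sum_u(2u+1)C_{u;s}<\infty$. Indeed, $\sum_v|Y_{u,v;s}(x)|^2=(2u+1)/4\pi$, so at each point \eqref{eq:field} is an orthogonal series with summable variances.

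\section{Spherical sampling methods for spin objects}\label{sec:samp}

\subsection{Separable symmetric schemes}
We use only the following properties of the grid.

\begin{condition}\label{cond:grid}
The sampling points are $(\vartheta_p,\varphi_q)$, with real weights $\lambda_p\,\pi/Q$. Here $2Q$ is a positive integer and $\varphi_q=q\pi/Q$ for $q=0,\dots,2Q-1$. The colatitude rule, indexed by $p=1,\dots,P$, is symmetric:
\[
\vartheta_{P+1-p}=\pi-\vartheta_p,\qquad \lambda_{P+1-p}=\lambda_p .
\]
With $t_p=\cos\vartheta_p$, we denote by $n\geq0$ an integer such that
\begin{equation}\label{eq:exact}
\sum_{p=1}^P\lambda_p f(t_p)=\int_{-1}^1f(t)\,\diff t\qquad\text{for every polynomial $f$ of degree less than $2n$.}
\end{equation}
\end{condition}

For $n=0$ the last requirement is empty. The weight $\lambda_p$ includes the area factor, and corresponds to $w_p^{(\vartheta)}\sin\vartheta_p$ in \cite{d24}. The error of the rule in degree $2n$ is
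\[
\varepsilon=\sum_{p=1}^P\lambda_pt_p^{2n}-\int_{-1}^1t^{2n}\,\diff t .
\]

\subsection{The Gauss and equiangular schemes}
Let $n\geq1$. In the \emph{Gauss scheme}, $t_1>\dots>t_n$ are the zeros of the Legendre polynomial $P_n$. The weight $\lambda_p$ is the integral over $[-1,1]$ of the Lagrange basis polynomial of the node $t_p$. In the \emph{equiangular scheme} of Driscoll and Healy \cite{dh94}, whose colatitude rule is Fej\'er's second rule \cite{fejer},
\[
\vartheta_p=\frac{\pi p}{2n},\qquad
\lambda_p=\frac2n\,\sin\vartheta_p\sum_{\substack{1\le k<2n\\ k\text{ odd}}}\frac{\sin k\vartheta_p}{k},
\qquad p=1,\dots,2n-1 .
\]
The pole $p=0$ has weight zero and is left out. The next lemma is classical; we include its proof for completeness.

\begin{lemma}\label{lem:rules}
Both colatitude rules are symmetric and satisfy \eqref{eq:exact}, and for both $\varepsilon\neq0$. More precisely, with $\hat P_n$ the monic multiple of $P_n$,
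\[
\varepsilon=-\int_{-1}^1\hat P_n(t)^2\,\diff t\quad\text{(Gauss)},\qquad
\varepsilon=-\frac{8n}{4^n(4n^2-1)}\quad\text{(equiangular)}.
\]
\end{lemma}

\begin{remark}[The schemes of \cite{d24}]\label{rem:schemes}
The two schemes above, with $n=N-s$, are those listed in \cite[Table 1]{d24}. The descriptions in \cite[Conditions 3 and 4]{d24} depart from that table or from the proof given there, as follows.

(i) The Gauss nodes are described both as the zeros of the Jacobi polynomial $P_N^{(s,s)}$ and as the zeros of $P_{N-s}$. These differ for $s\geq1$, and the table uses the latter. The literal Gauss--Jacobi rule is symmetric, so it satisfies Condition \ref{cond:grid} with $n=0$. However, it approximates $\int f(t)(1-t^2)^s\diff t$, and the cancellations claimed in \cite{d24} fail for it (see Section \ref{sec:example} and Remark \ref{rem:jacobi}).

(ii) The equiangular rule is described with $n=2(N-s)+1$. This is covered too, since $n$ is arbitrary here. Its printed weights already contain the area factor, so we take them as the $\lambda_p$.

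(iii) The equiangular longitudes are described as $2Q$ points with step $2\pi/(2Q+1)$, which do not close up the circle. The proof in \cite{d24} uses the step $\pi/Q$. Since we allow $2Q$ to be odd, both that grid and the completed odd grid are covered.
\end{remark}

\section{Measuring aliasing effects for spin random fields}\label{sec:alias}

\subsection{The spin aliasing function}
The sampled coefficient and the aliasing function are
\begin{align*}
\tilde a_{\ell,m;s}&=\frac\pi Q\sum_{p,q}\lambda_p\,T_s(\vartheta_p,\varphi_q)\,\overline{Y_{\ell,m;s}(\vartheta_p,\varphi_q)},\\
\tau_s(\ell,m;u,v)&=\frac\pi Q\sum_{p,q}\lambda_p\,Y_{u,v;s}(\vartheta_p,\varphi_q)\,\overline{Y_{\ell,m;s}(\vartheta_p,\varphi_q)}.
\end{align*}
The grid is finite, so Condition \ref{cond:conv} gives
\begin{equation}\label{eq:alias}
\tilde a_{\ell,m;s}=\sum_{u\geq s}\sum_{v=-u}^u\tau_s(\ell,m;u,v)\,a_{u,v;s}.
\end{equation}
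By \eqref{eq:Y}, the double sum defining $\tau_s$ factors as
\begin{equation}\label{eq:sep}
\tau_s(\ell,m;u,v)=\frac{\kappa_{\ell,u}}{2\pi}\,I(\ell,m;u,v)\,H_Q(m,v),
\end{equation}
where
\[
I(\ell,m;u,v)=\sum_{p=1}^P\lambda_p\,d^{\ell}_{m,-s}(\vartheta_p)\,d^{u}_{v,-s}(\vartheta_p),
\qquad
H_Q(m,v)=\frac\pi Q\sum_{q=0}^{2Q-1}e^{i(v-m)\varphi_q}.
\]

\subsection{Aliasing for separable symmetric schemes}
Fix $\ell\geq s$ and $|m|\leq\ell$. The admissible shifts in longitude are
\[
R_m(u)=\{r\in\Z:|m+2rQ|\leq u\},\qquad R^*_m(u)=R_m(u)\setminus\{0\}.
\]
The shifts $j=u-\ell$ of the multipole are divided into
\[
A_\ell=\{j\in\Z:\ j\geq s-\ell,\ j<2(n-\ell)\},\qquad
B_\ell=\{j\in\Z:\ j\geq s-\ell,\ j\geq2(n-\ell)\}.
\]
As in \cite{dp19,d24}, aliases with $j\in A_\ell$ are called \emph{secondary} and those with $j\in B_\ell$ \emph{primary}. For $r\in R_m(\ell+j)$, put
\[
X_{j,r}=\kappa_{\ell,\ell+j}\,I(\ell,m;\ell+j,m+2rQ)\;a_{\ell+j,m+2rQ;s}.
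\]

\begin{theorem}\label{th:main}
Assume Conditions \ref{cond:conv} and \ref{cond:grid}; in particular, the grid may be the Gauss or the equiangular one. For every $\ell\geq s$ and $|m|\leq\ell$,
\begin{equation}\label{eq:H}
H_Q(m,v)=\begin{cases}2\pi&\text{if }v=m+2rQ\text{ for some }r\in\Z,\\0&\text{otherwise,}\end{cases}
\end{equation}
and
\begin{equation}\label{eq:main}
\tilde a_{\ell,m;s}=\ind_{\{\ell<n\}}\,a_{\ell,m;s}
+\sum_{j\in A_\ell}\ \sum_{r\in R^*_m(\ell+j)}X_{j,r}
+\sum_{j\in B_\ell}\ \sum_{r\in R_m(\ell+j)}X_{j,r}.
\end{equation}
For $m=0$, the terms with $r=0$ and odd $j$ vanish, so that
\begin{equation}\label{eq:main0}
\tilde a_{\ell,0;s}=\ind_{\{\ell<n\}}\,a_{\ell,0;s}
+\sum_{j\in A_\ell}\ \sum_{r\in R^*_0(\ell+j)}X_{j,r}
+\sum_{j\in B_\ell}\Bigg(\sum_{r\in R^*_0(\ell+j)}X_{j,r}+\ind_{\{j\text{ even}\}}X_{j,0}\Bigg).
\end{equation}
\end{theorem}

For $\ell\geq n$ we have $0\in B_\ell$, and $a_{\ell,m;s}$ appears through the term $X_{0,0}$. For $\ell<n$, the next result shows that the first shift in $B_\ell$ is a true alias in both schemes, so that $A_\ell$ cannot be extended.

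\begin{proposition}\label{prop:sharp}
Assume Condition \ref{cond:grid}. Let $s\leq\ell<n$, $|m|\leq\ell$ and $u=2n-\ell$. Then
\[
\tau_s(\ell,m;u,m)=(-1)^{m+s}\,\kappa_{\ell,u}\,\gamma_{\ell,m}\,\gamma_{u,m}\,\varepsilon,
\qquad\text{where}\quad\gamma_{\ell,m}=2^{-\ell}\,h_{\ell,m}\binom{2\ell}{\ell+m}.
\]
For the Gauss and equiangular schemes this is nonzero, whatever the value of $Q$.
\end{proposition}

\begin{remark}[Comparison with the printed statement]\label{rem:printed}
Let $n=N-s\geq1$. Theorem 2 of \cite{d24} consists of \eqref{eq:H} and of versions of \eqref{eq:main} and \eqref{eq:main0} that differ from ours in four ways.

(a) The term $a_{\ell,m;s}$ is absent, although it is computed in the proof there. For a field with the single multipole $\ell<\min(n,Q)$, the printed right-hand side is $0$, while $\tilde a_{\ell,m;s}=a_{\ell,m;s}$.

(b) For $m\neq0$, the primary terms carry $\kappa_{\ell,\ell+2j}$, a misprint for $\kappa_{\ell,\ell+j}$.

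(c) For $m=0$, the terms with $r=0$ are taken at the multipoles $\ell+2j$ with $j\geq n$, instead of at all even primary shifts. When $1\le\ell<n$, this omits the alias of Proposition \ref{prop:sharp}.

(d) The primary shifts start at $j=n$, instead of at $j=2(n-\ell)$.

Suppose that (a)--(c) are repaired. If $2\ell\leq n$, the splitting in (d) is valid and follows from Theorem \ref{th:main}: moving the shifts $n\leq j<2(n-\ell)$ into the primary sum only adds terms with $r=0$ and weight zero. If $n/2<\ell<n$, it is false for both schemes and every $m$, by Proposition \ref{prop:sharp}.

No other choice of nodes or weights can make it valid for all $\ell$. It would give $\tau_s(\ell,m;u,m)=\delta_\ell^u$ whenever $u\leq\ell$. For fixed $m$, the infinite symmetric matrix $(\tau_s(\ell,m;u,m))_{\ell,u}$ would then be the identity. But \eqref{eq:sep} shows that this matrix has rank at most $P$.
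\end{remark}

Theorem \ref{th:main} has the usual consequences for the choice of the grid.

\begin{corollary}\label{cor}
Assume Conditions \ref{cond:conv} and \ref{cond:grid}.
\begin{enumerate}
\item[(i)] If $Q\geq n$, no coefficient has secondary aliases.
\item[(ii)] If $a_{u,v;s}=0$ for all $u>L_0$, and $\min(n,Q)>L_0$, then $\tilde a_{\ell,m;s}=a_{\ell,m;s}$ for all $s\leq\ell\leq L_0$ and $|m|\le\ell$.
\end{enumerate}
\end{corollary}

\section{A practical example}\label{sec:example}
Take $s=2$ and $N=6$, so that $n=4$; these are the parameters of \cite[Section 5]{d24}. Lemma \ref{lem:rules} gives $\varepsilon=-128/11025$ for the Gauss scheme and $\varepsilon=-1/504$ for the equiangular scheme. Proposition \ref{prop:sharp} then gives the following values, for every $Q$.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcc}
\toprule
 & Gauss & Equiangular\\
\midrule
$\tau_2(2,0;6,0)$ & $-\frac{11}{35}\sqrt{\frac{13}{14}}\approx-0.303$ & $-\frac{55}{1024}\sqrt{\frac{13}{14}}\approx-0.052$\\
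$\tau_2(3,1;5,1)$ & $\frac1{14}\sqrt{\frac{88}{5}}\approx0.300$ & $\frac{25}{2048}\sqrt{\frac{88}{5}}\approx0.051$\\
\bottomrule
\end{tabular}
\end{center}

The formulas printed in \cite{d24} assign weight zero to both aliases. The first row illustrates Remark \ref{rem:printed}(c): the printed terms with $r=0$ start only at the multipole $10$. The second row illustrates (d): the shift $j=2$ is smaller than $n$, but it belongs to $B_3$.

Reading the Gauss--Jacobi rule literally does not restore the printed statement. Let $s=1$ and $N\geq4$, and let $(t_p,\lambda_p)$ be the $N$-point Gauss rule for the weight $1-t^2$. By \eqref{eq:wigner},
\[
d^1_{0,-1}(\vartheta)\,d^3_{0,-1}(\vartheta)=\frac{\sqrt6}{8}\,(1-t^2)(5t^2-1).
\]
Hence
\[
I(1,0;3,0)=\frac{\sqrt6}{8}\int_{-1}^1(1-t^2)^2(5t^2-1)\,\diff t=-\frac{\sqrt6}{8}\cdot\frac{32}{105}\neq0 .
\]
Since $j=2\leq N-s-1$, the printed formula omits this alias as well.

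\section{Proofs}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The number $\zeta=e^{i\pi(v-m)/Q}$ satisfies $\zeta^{2Q}=1$, and $\zeta=1$ exactly when $v-m\in2Q\Z$. Summing the geometric progression $H_Q(m,v)=\frac\pi Q\sum_q\zeta^q$ gives \eqref{eq:H}. By \eqref{eq:alias} and \eqref{eq:sep},
\[
\tilde a_{\ell,m;s}=\sum_{j\geq s-\ell}\ \sum_{r\in R_m(\ell+j)}X_{j,r}.
\]
It remains to examine the terms with $r=0$.

Let $u=\ell+j\geq\max(s,|m|)$. Multiply the sums \eqref{eq:wigner} for $\ell$ and for $u$, with summation indices $b$ and $b'$. Each term of the product is a constant multiple of
\begin{equation}\label{eq:monomial}
\xi^{2(\ell+u-c)}\,\eta^{2c}=\Big(\frac{1+t}2\Big)^{\ell+u-c}\Big(\frac{1-t}2\Big)^{c},\qquad c=b+b'-m-s .
\end{equation}
Here $0\leq c\leq\ell+u$, because the exponents in \eqref{eq:wigner} are nonnegative. Thus $d^\ell_{m,-s}(\vartheta)\,d^u_{m,-s}(\vartheta)=f(t)$ for a polynomial $f$ of degree at most $\ell+u$, and
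\[
I(\ell,m;u,m)=\sum_p\lambda_pf(t_p).
\]

If $j\in A_\ell$, then $\ell+u<2n$. By \eqref{eq:exact} and \eqref{eq:orth},
\[
\kappa_{\ell,u}\,I(\ell,m;u,m)=\kappa_{\ell,u}\int_{-1}^1f(t)\,\diff t=\delta_j^0 .
\]
Since $0\in A_\ell$ exactly when $\ell<n$, this proves \eqref{eq:main}.

If $m=0$, replace $b$ by $\ell+s-b$ in \eqref{eq:wigner}. The two binomial coefficients are unchanged, the exponents of $\xi$ and $\eta$ are exchanged, and the sign is multiplied by $(-1)^{\ell+s}$. Exchanging $\xi$ and $\eta$ amounts to replacing $t$ by $-t$. Applying this to both factors of $f$ gives $f(-t)=(-1)^{\ell+u}f(t)=(-1)^jf(t)$. For odd $j$, the symmetry of the rule then yields $\sum_p\lambda_pf(t_p)=0$, which proves \eqref{eq:main0}.
\end{proof}

\begin{remark}[Rescaled Gauss--Jacobi weights]\label{rem:jacobi}
Take the $N$-point Gauss rule for the weight $(1-t^2)^s$ and divide its weights by $(1-t_p^2)^s$. The result is symmetric, and it integrates exactly the multiples of $(1-t^2)^s$ of degree less than $2(N+s)$. In \eqref{eq:monomial} we have $c\geq|m+s|$ and $\ell+u-c\geq|m-s|$, so $f$ is divisible by $(1-t^2)^s$ if $m=0$ or $|m|\geq2s$. For these $m$, the proof above applies to the rescaled rule with $n=N+s$.
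\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:rules}]
\emph{Gauss scheme.} We recall that $P_n$ has $n$ simple zeros in $(-1,1)$, has the parity of $n$, and is orthogonal to all polynomials of lower degree \cite{szego}. The nodes are therefore symmetric. So are the weights, because $t\mapsto-t$ permutes the Lagrange basis in the same way as the nodes. If $\deg f<2n$, write $f=gP_n+g_0$ with $\deg g,\deg g_0<n$. Both sides of \eqref{eq:exact} vanish on $gP_n$. They agree on $g_0$, which equals its Lagrange interpolant. Finally, $\hat P_n^2$ is monic of degree $2n$ and vanishes at the nodes, which gives the value of $\varepsilon$.

\emph{Equiangular scheme.} Symmetry holds because $\sin k(\pi-\vartheta)=\sin k\vartheta$ for odd $k$. For $\nu\geq1$, the function $U_{\nu-1}(t)=\sin\nu\vartheta/\sin\vartheta$ is a polynomial of degree $\nu-1$ with leading coefficient $2^{\nu-1}$. Its integral over $[-1,1]$ is $2/\nu$ for odd $\nu$ and $0$ for even $\nu$. For $1\leq\nu\leq2n$ and $1\leq k<2n$,
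\[
\sum_{p=1}^{2n-1}\sin\nu\vartheta_p\,\sin k\vartheta_p
=\frac14\sum_{p=0}^{4n-1}\Big(\cos\frac{(\nu-k)\pi p}{2n}-\cos\frac{(\nu+k)\pi p}{2n}\Big)=n\,\delta_\nu^k .
\]
So for $\nu\leq2n$ the rule also assigns to $U_{\nu-1}$ the value $2/\nu$ for odd $\nu$ and $0$ for even $\nu$. This proves \eqref{eq:exact}. At the nodes, $U_{2n}=-U_{2n-2}$, and therefore $4^n\varepsilon=-\frac2{2n-1}-\frac2{2n+1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $f$ be the polynomial in the proof of Theorem \ref{th:main}; now $\ell+u=2n$. The leading coefficient of \eqref{eq:monomial} is $(-1)^c2^{-\ell-u}$, and this term occurs in $f$ with the sign $(-1)^{b+b'}=(-1)^{c+m+s}$. So all contributions to the coefficient of $t^{2n}$ have the sign $(-1)^{m+s}$. By Vandermonde's identity,
\[
\sum_b\binom{\ell+s}b\binom{\ell-s}{b-m-s}=\sum_b\binom{\ell+s}b\binom{\ell-s}{\ell+m-b}=\binom{2\ell}{\ell+m},
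\]
and likewise for $u$. Hence the coefficient of $t^{2n}$ in $f$ is $(-1)^{m+s}\gamma_{\ell,m}\gamma_{u,m}$. By \eqref{eq:exact}, the error of the rule on $f$ is this coefficient times $\varepsilon$. Since $u>\ell$, the integral of $f$ is zero by \eqref{eq:orth}, so this error equals $I(\ell,m;u,m)$. The formula now follows from \eqref{eq:sep} and \eqref{eq:H}, and the last assertion from Lemma \ref{lem:rules}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $r\in R^*_m(u)$, then $2Q\leq|2rQ|\leq u+|m|\leq u+\ell$. In case (i), a secondary term would have $u+\ell<2n\leq2Q$, which is impossible. In case (ii), every nonzero term has $u+\ell\leq2L_0<2\min(n,Q)$. It therefore has $j\in A_\ell$ and $r=0$, and only the first term of \eqref{eq:main} remains.
\end{proof}

\end{document}
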